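# Sharp Inference for Option-Implied Term Structures with Truncated Strikes

Claude

*Autonomous unpublished manuscript*

JEL classification: C12, C14, C58, G12, G13

**Abstract**

Option spanning portfolios such as the VIX load on strikes that are never quoted. Vogt (2014) gives pointwise, large-sample confidence intervals for their term structures, but intervals that shrink to a point cannot account for the missing strikes. For portfolios with nonnegative weights, this paper constructs a band that covers an interval of maturities simultaneously and in finite samples. Given independent errors with a known variance bound, it is valid for every arbitrage-free surface and every layout of quotes. When $n$ quotes are spread at random over a rectangle of moneyness and maturity, errors are sub-exponential, and the true surface is smooth and nondegenerate, the lower limit approaches the lower end of the identified range at rate $(\log n/n)^{1/6}$. The upper limit approaches the upper end, if that is finite, at rate $(\log n/n)^{1/4}$. The constants are explicit, and under Gaussian errors no procedure valid for all arbitrage-free surfaces can improve them. At a single maturity, normal critical values give optimal limits without the logarithms.

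Key words: confidence bands, no-arbitrage, options, partial identification, term structures, VIX

## 1 Introduction

The price of variance over any horizon can be read from a portfolio of options that expire at that horizon (Jiang and Tian (2005), Carr and Wu (2009)). The portfolio calls for every strike. Markets supply noisy prices on a bounded range of strikes, so a reported term structure depends on both estimation and extrapolation.

Vogt (2014) treats the two together by fitting a sieve to the state-price densities of all maturities. His main inference result, Proposition 4, states that the studentized plug-in portfolio is asymptotically standard normal at a given maturity. It assumes a Sobolev class of densities, a well-conditioned Hessian, fast sieve approximation and a regular functional, with quotes confined to a compact set.

Such intervals cannot measure extrapolation error. Add to the density, beyond the last strike, a small smooth bump with zero mass and zero mean. This can change the portfolio while leaving every quote as it was. No interval whose length tends to zero covers both values with limiting probability above one half, however smooth the density is.

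This paper gives an inference theory that includes the missing strikes, and it finds the best precision that such a theory can have. The quotes determine a range of values for the portfolio (Proposition 1). I call the distance from a confidence limit to the corresponding end of that range its *margin*. There are three main results.

1. A band covers an interval of maturities simultaneously, in finite samples, for all arbitrage-free surfaces and all layouts of quotes. It needs only independent mean-zero errors with a known variance bound (Proposition 2).
2. At one maturity, limits based on normal critical values and estimated heteroskedasticity are asymptotically valid, uniformly over all arbitrage-free surfaces. At smooth nondegenerate surfaces their margins are of order $n^{-1/6}$ below and $n^{-1/4}$ above, with the best possible constant for a chosen quantile (Proposition 3).
3. At those surfaces the band has the smallest possible maximal margin on each side, constant included. Even limits that are valid only one maturity at a time cannot do better (Proposition 4).

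The last two results assume sub-exponential errors and quotes drawn from a positive density on a rectangle. Their optimality statements assume Gaussian errors. Portfolio weights are nonnegative throughout, and statements about upper margins require the upper end of the range to be finite.

The exponent $1/6$ comes from the interaction of the two no-arbitrage conditions. The lower end of the range depends on the slope of the price curve at the last strike, and that slope cannot be bounded at a rate faster than $n^{-1/7}$. The portfolio is easier to bound than the slope because calendar spreads have nonnegative prices at the *unquoted* strikes too. The constant is attained by extrapolating each missing strike from its own earlier maturity, with more distant strikes assigned to earlier maturities.

The closest work falls into three groups. The first is sieve inference, which Vogt takes from Chen et al. (2014). It has been extended to irregular functionals and uniform bands by Chen and Pouzo (2015) and Chen and Christensen (2018), for point-identified targets under smoothness conditions. Lu and Qu (2021) study Hermite sieves for state-price densities.

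The second concerns what option prices determine. Davis and Hobson (2007) characterize arbitrage-free quotes, Davis et al. (2014) bound variance swaps from exact quotes at one maturity, and De Vries (2026) recovers risk-neutral moments from finitely many options. Proposition 1 is an elementary multi-maturity counterpart of these bounds. Lim and Zhang (2026) estimate a price from noisy quotes at one maturity by penalized static replication.

The third is optimal inference on convex classes. I use the duality between linear procedures and least favorable alternatives of Donoho (1994), the quantile criterion of Armstrong and Kolesár (2018), and the function-by-function standard of Cai et al. (2013). The criterion for bands, and the many-alternatives argument behind its lower bound, come from Dümbgen and Spokoiny (2001) and Dümbgen (2003). The pyramid kernel used for the upper limit is that of Datta et al. (2024). For a monotone curve, Dümbgen's band meets his sup-norm lower bound up to a factor $2^{2/3}$. I avoid a loss of this kind by centering at a pilot estimate, in the spirit of Robins and van der Vaart (2006), and applying the intersection-union principle of Berger (1982). To my knowledge the rate $n^{-1/6}$, the matching of strikes to maturities, and the exact constants for portfolios are new.

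## 2 Main Idea

Interest rates and dividend yields are deterministic. Let $X_\tau$ be the underlying at maturity $\tau\in[0,T]$ divided by its forward price, and let $k$ be the strike in the same units. The normalized put price is $p(k,\tau)=E^{\mathbb Q}(k-X_\tau)^+$.

The class $\mathcal P$ of arbitrage-free surfaces consists of all functions on $[0,\infty)\times[0,T]$ that are convex in $k$, nondecreasing in $\tau$, and satisfy
$$(k-1)^+\le p\le k,\qquad p(k,0)=(k-1)^+,\qquad \lim_{k\to\infty}[p(k,\tau)-(k-1)]=0 .$$
Each such function has slope in $[0,1]$ with respect to $k$.

For a Borel weight $w\ge0$ that is locally bounded on $(0,\infty)$, the term structure of interest is
$$\Gamma_p(\tau)=\int_0^\infty w(k)\,[p(k,\tau)-(k-1)^+]\,dk .\tag{2.1}$$
With $w=2/k^2$, the ratio $\Gamma_p(\tau)/\tau$ is the synthetic variance swap rate. The data are
$$Y_i=p(Z_i)+\varepsilon_i,\qquad Z_i=(k_i,\tau_i)\in\mathcal Z=[a,b]\times[0,T],\qquad i=1,\dots,n,$$
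where $0<a<1<b$ and $n\ge3$.

The confidence limits are prices of static hedges. For positions $\lambda$ in the quoted options, write $\lambda'p=\sum_i\lambda_ip(Z_i)$ and
$$c^\pm(\lambda,\tau)=\sup_{\check p\in\mathcal P}\{\pm\Gamma_{\check p}(\tau)-\lambda'\check p\}.\tag{2.2}$$
Then $c^\pm+\lambda'p\ge\pm\Gamma_p(\tau)$ whatever the true surface is. The bias of $c^\pm+\lambda'Y$ therefore has a known sign, and only its noise needs a critical value. Throughout, a bound $B^\pm$ is an upper bound for $\pm\Gamma_p$, so the interval is $[-B^-,B^+]$.

A rough calculation suggests the rates. Consider a hedge that uses quotes within $h$ of the last strike and within $s$ of the target maturity, and so has bias of order $h+s$. Bounding the missing options from above requires a price level, whose noise is $(nhs)^{-1/2}$. Balancing the terms gives $n^{-1/4}$. Bounding them from below requires a slope, whose noise is $(nh^3s)^{-1/2}$, and this gives $n^{-1/6}$.

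## 3 Estimation Framework

### 3.1 What the Quotes Determine

At each edge $e\in\{a,b\}$, let $y$ measure distance into the quoted range and let $z=-y$ measure distance out of it. The out-of-the-money prices and their weights are
$$\begin{aligned}
o_a(y,\tau)&=p(a+y,\tau), & w_a(z)&=w(a-z)1\{z<a\}, & \chi_a(y)&=1+y/a,\\
o_b(y,\tau)&=p(b-y,\tau)-(b-y-1), & w_b(z)&=w(b+z), & \chi_b(y)&=1 .
\end{aligned}$$
Each $o_e$ is convex in $y$, and $o_e/\chi_e$ is nondecreasing in both arguments.

Let $P_e(\tau)=o_e(0,\tau)$, and let $D_e(\tau)$ be the right derivative of $o_e(\cdot,\tau)$ at zero. Define the edge tangent, its running maximum, and a total weight by
$$\ell_e(z,\tau)=P_e(\tau)-zD_e(\tau),\qquad \ell_e^*(z,\tau)=\sup_{0\le u\le\tau}\ell_e(z,u),\qquad W_e=\int_0^\infty w_e(z)\chi_e(-z)\,dz .$$
Since $\ell_e(z,0)=0$, we have $\ell_e^*\ge0$. Write $\Gamma^{\rm in}$ for the part of (2.1) over $[a,b]$.

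**Proposition 1.** *(Identified Range) Let $p\in\mathcal P$. Among the surfaces in $\mathcal P$ that equal $p$ on $\mathcal Z$, the minimum and the supremum of the portfolio value are*
$$\Gamma^-(\tau)=\Gamma^{\rm in}(\tau)+\sum_e\int_0^\infty w_e(z)\ell_e^*(z,\tau)\,dz,\qquad \Gamma^+(\tau)=\Gamma^{\rm in}(\tau)+\sum_eW_eP_e(\tau),$$
*with the convention $\infty\cdot0=0$.*

*Proof.* Appendix B. □

If $W_a+W_b=\infty$, I set every upper limit to $+\infty$. All other statements about the sign $+$ assume $W_a+W_b<\infty$. This gives $c^+(0,\tau)<\infty$.

### 3.2 Constructing the Hedges

Fix a compact interval $I\subset(0,T)$ of target maturities, with nonempty interior.

The first $n_1=\lfloor n/\log n\rfloor$ quotes form a pilot sample. Divide $\mathcal Z$ into $m\times m$ congruent cells, with $m=\lceil n^{1/7}\rceil$. On each cell, let $\tilde p$ be the least squares quadratic in $(k,\tau)$ and let $\tilde\sigma^2$ be its mean squared residual. If the fit is not unique, put $\tilde p=0$ and $\tilde\sigma=1$.

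Every surface has a kink at $(1,0)$. I therefore exclude a fixed box $(a',b')\times[0,\tau')$, where $a<a'<1<b'<b$ and $0<\tau'<\min I$. A position $\lambda$ is *feasible* if $\|\lambda\|_\infty\le n$ and it holds only non-pilot quotes outside this box.

Put $\|\lambda\|_{\tilde\sigma}^2=\sum_i\lambda_i^2\tilde\sigma^2(Z_i)$ and $\rho_n=n^{-1/3}/\log n$. For $t>0$, define the penalty
$$\pi(\lambda)=t\|\lambda\|_{\tilde\sigma}+\rho_n\|\lambda\|_1+(\log n)^2\|\lambda\|_\infty+1/n .$$
The hedge for a given sign and maturity is
$$\hat\lambda=\arg\min_{\lambda\ \text{feasible}}\{c^\pm(\lambda,\tau)+\lambda'\tilde p+\pi(\lambda)\}.\tag{3.1}$$
The objective is convex and lower semicontinuous on a compact set. Ties are broken by least Euclidean norm. The first term of the penalty charges for sampling noise, the second for pilot error, and the third for concentrated positions.

### 3.3 Confidence Limits

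At a single maturity, the one-sided bound of level $1-\alpha$ is
$$B^\pm(\tau)=c^\pm(\hat\lambda,\tau)+\hat\lambda'Y+\Phi^{-1}(1-\alpha)\|\hat\lambda\|_{\tilde\sigma}+(\log n)\|\hat\lambda\|_\infty ,\tag{3.2}$$
where $\Phi$ is the standard normal distribution function.

For the band, take equally spaced points $u_0<\dots<u_N$ spanning $I$. The number $N$ may differ between the two signs. Let $\lambda_l$ solve (3.1) at $u_l$ with $t=t_N=\sqrt{2\log(N+1)}$. Given a variance bound $\bar\sigma^2$, define
$$\hat\xi=\max_l\frac{\lambda_l'(Y-\tilde p)+\sqrt{2/\alpha}\,\bar\sigma\|\lambda_l\|_2}{\pi(\lambda_l)},\qquad \hat B^\pm(u_l)=c^\pm(\lambda_l,u_l)+\lambda_l'\tilde p+\hat\xi\,\pi(\lambda_l).\tag{3.3}$$
Between grid points, $\hat B^+$ takes its value from the next point above and $\hat B^-$ from the next point below.

**Proposition 2.** *(Finite-Sample Coverage) Suppose that, given $Z_1,\dots,Z_n$, the errors are independent with mean zero and variance at most $\bar\sigma^2$. For every $p\in\mathcal P$ and every layout of quotes, with probability at least $1-\alpha$,*
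$$-\hat B^-(\tau)\le\Gamma^-(\tau)\le\Gamma_p(\tau)\le\Gamma^+(\tau)\le\hat B^+(\tau)\quad\text{for all }\tau\in I .$$

*Proof.* Appendix B. □

The layout may consist of a few listed maturities with different strike ranges. The proof does not use the accuracy of the pilot, so any fit to the pilot sample, including Vogt's sieve, preserves coverage.

## 4 Asymptotic Results

The first assumption concerns sampling. The second describes the surfaces at which margins are evaluated, and it is never needed for coverage.

**Assumption 1.** The pairs $(Z_i,\varepsilon_i)$ are i.i.d., with a law that does not depend on $p$. The density $g$ of $Z_i$ and the variance $\sigma^2(Z_i)=E[\varepsilon_i^2\mid Z_i]$ are continuous and positive on $\mathcal Z$. Also $E[\varepsilon_i\mid Z_i]=0$ and $E[\exp(|\varepsilon_i|/K)\mid Z_i]\le2$ for some $K$.

**Assumption 2.**

(i) The surface $p\in\mathcal P$ is three times continuously differentiable on $\mathcal Z\setminus\{(1,0)\}$.

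(ii) The edge thetas $\theta_e=\partial_\tau P_e$ and edge densities $f_e=\partial_y^2o_e(0,\cdot)$ are positive on $I$.

(iii) There are $\bar z_a<a$ and $\bar z_b<\infty$ such that $P_e\le\bar z_eD_e$ on $[0,T]$.

(iv) The weight $w$ is positive on a neighborhood of $[a,b]$.

The ratio $P_e/D_e$ is the mean overshoot of $X_\tau$ beyond the edge, so (iii) bounds this overshoot. Section 5 checks the assumption for the Black-Scholes model.

Let $v=\sigma^2/g$ and $v_e(\tau)=v(e,\tau)$. Let $\gamma_a=D_a-P_a/a$ and $\gamma_b=D_b$, which are the slopes of $o_e/\chi_e$ at the edges. Define
$$\vartheta_e(z,\tau)=\partial_\tau\ell_e(z,\tau)\,1\{\ell_e(z,\tau)=\ell_e^*(z,\tau)\},\qquad \Theta_e(z,\tau)=\int_z^\infty w_e(\zeta)\vartheta_e(\zeta,\tau)\,d\zeta .$$
Thus $\Theta_e(z,\tau)$ is the theta of the lower extrapolation, summed over the strikes beyond $z$. The margins depend on the model through
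$$S^-(\tau)=\sum_e(v_ef_e^3)^{1/5}\int_0^\infty z\,w_e(z)\,\Theta_e(z,\tau)^{1/5}dz,\qquad S^+(\tau)=\sum_eW_e^{4/3}(\gamma_e\theta_ev_e)^{1/3}.$$
They are
$$\Delta^-(\tau,t)=\frac{12}{75^{1/3}}\,S^-(\tau)^{5/6}\Big(\frac{t^2}{n}\Big)^{1/6},\qquad \Delta^+(\tau,t)=12^{1/4}\,S^+(\tau)^{3/4}\Big(\frac{t^2}{n}\Big)^{1/4}.\tag{4.1}$$
The margin of a bound $B$ for $\pm\Gamma_p(\tau)$ is $B\mp\Gamma^\pm(\tau)$.

**Proposition 3.** *(One Maturity) Let Assumption 1 hold. Fix $\tau\in I$, $\alpha\in(0,\frac12)$, $\beta\in[\frac12,1)$ and $\delta\in(0,1)$. Use $t=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$ in (3.1).*

*(i) The bound (3.2) satisfies $\liminf_n\inf_{p\in\mathcal P}\mathbb P_p\{\pm\Gamma_p(\tau)\le B^\pm(\tau)\}\ge1-\alpha$.*

*(ii) Under Assumption 2,*
$$\liminf_n\mathbb P_p\{B^\pm(\tau)\mp\Gamma^\pm(\tau)\le(1+\delta)\Delta^\pm(\tau,t)\}\ge\beta .$$

*(iii) Under Assumption 2 and conditionally Gaussian errors, every statistic $B$ with property (i) satisfies*
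$$\limsup_n\mathbb P_p\{B\mp\Gamma^\pm(\tau)\le(1-\delta)\Delta^\pm(\tau,t)\}<\beta .$$

*Proof.* Appendix B. □

For the band, take $N=\lceil n^{1/6}\rceil$ for the lower limit and $N=\lceil n^{1/4}\rceil$ for the upper limit. Then $\Delta_n^\pm(\tau)=\Delta^\pm(\tau,t_N)$ satisfies
$$\Delta_n^-(\tau)\sim\frac{4\sqrt3}{5^{2/3}}\,S^-(\tau)^{5/6}\Big(\frac{\log n}{n}\Big)^{1/6},\qquad \Delta_n^+(\tau)\sim6^{1/4}\,S^+(\tau)^{3/4}\Big(\frac{\log n}{n}\Big)^{1/4}.$$

**Proposition 4.** *(The Term Structure) Let Assumptions 1 and 2 hold.*

*(i) If $\bar\sigma=o(\sqrt{\log n})$, the band (3.3) satisfies*
$$\sup_{\tau\in I}\frac{\hat B^\pm(\tau)\mp\Gamma^\pm(\tau)}{\Delta_n^\pm(\tau)}\le1+o_P(1).$$

*(ii) Suppose the errors are conditionally Gaussian. Let $B(\tau)$ be any statistics with*
$$\liminf_n\ \inf_{\check p\in\mathcal P}\ \inf_{\tau\in I}\ \mathbb P_{\check p}\{\pm\Gamma_{\check p}(\tau)\le B(\tau)\}\ge1-\alpha .$$
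*Then, for every $\delta\in(0,1)$ and every interval $I_0\subset I$ with nonempty interior,*
$$\liminf_n\mathbb P_p\{B(\tau)\mp\Gamma^\pm(\tau)\ge(1-\delta)\Delta_n^\pm(\tau)\text{ for some }\tau\in I_0\}\ge1-\alpha .$$

*Proof.* Appendix B. □

The competitors in these lower bounds may be designed with knowledge of $p$, $g$ and $\sigma$. The band attains the bound without that knowledge. The value of $\bar\sigma$ does not enter the constants. If no variance bound is known, $\bar\sigma=(\log n)^{1/4}$ is valid for large $n$ and remains optimal.

**Remark 4.1.** Under the assumptions of Proposition 3(iii), any uniformly valid upper bound for the slope $D_e(\tau)$ exceeds it by at least a constant times $n^{-1/7}$, with probability bounded away from zero (Appendix B.3). Bounding the current tangent first and then integrating it therefore loses a power of $n$.

## 5 Application: The Term Structure of the VIX

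Let $w=2/k^2$, so that $VIX(\tau)=100\sqrt{\Gamma_p(\tau)/\tau}$. Limits for $\Gamma_p$, truncated at zero, transform into limits for the VIX. Because the band is simultaneous, it also gives joint intervals for all forward variances within $I$ whenever its limits are finite.

Here $W_a=\infty$, so the quotes place no finite upper bound on the full VIX. With a lower integration limit $\underline k\in(0,a)$, as in numerical work, $W_a=(2/a)\log(a/\underline k)$ and $W_b=2/b$. The lower confidence limit needs no such cutoff.

Suppose the mean overshoot $P_e/D_e$ is nondecreasing in maturity. Then $\ell_e^*=\max(\ell_e,0)$. Let $x_e$ be the mean of $X_\tau$ given that it lies beyond the edge $e$. Integration gives
$$\Gamma^-=\Gamma^{\rm in}+2\sum_eD_e\Big[\frac{x_e}{e}-1-\log\frac{x_e}{e}\Big].$$

The Black-Scholes model is of this type. Let $s^2$ be total variance, $\mu=|\log a|$, and $R(x)=\int_0^\infty\exp(-xu-u^2/2)\,du$. Then
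$$\frac{x_a}{a}=\frac{R(\mu/s+s/2)}{R(\mu/s-s/2)} .$$
This ratio decreases in $s$ because $R$ is decreasing and log-convex. With $\mu=\log b$, its reciprocal is $x_b/b$. Both overshoots therefore increase with maturity, which also verifies Assumption 2(iii). Parts (i), (ii) and (iv) are immediate.

## 6 Conclusion

Static hedges give confidence statements about option-implied term structures that remain valid when strikes are truncated. For quotes that fill a rectangle, this paper found the smallest attainable margins at smooth nondegenerate surfaces, and a convex program that attains them.

The margins are asymptotic, and I have not studied their accuracy at typical sample sizes. For a few listed maturities, or for strike ranges that vary with maturity, Proposition 2 gives coverage but the optimal constants remain open.

## A Definitions and Preliminary Results

Below, $C$ is a constant that does not depend on $n$. The number $t=t_n$ is bounded away from zero and is at most $\sqrt{\log n}$ for large $n$. A check accent marks quantities computed from a surface $\check p$.

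### A.1 The Edge Tangents

**Lemma A.1.** *Let $p\in\mathcal P$. Let $\check p$, defined on $\mathcal Z$, be convex in $k$ and nondecreasing in $\tau$, with $(k-1)^+\le\check p\le k$ and $\check p(k,0)=(k-1)^+$. Suppose $\check\ell_e(z,\tau)\le\ell_e(z,\tau)$ for all $z\ge0$, all $\tau$ and both edges. Then setting $\check o_e(-z,\tau)=\check\ell_e^*(z,\tau)$ extends $\check p$ to a member of $\mathcal P$.*

*Proof.* For $u\le\tau$, convexity and calendar monotonicity give $\ell_e(z,u)\le o_e(-z,u)\le o_e(-z,\tau)$. Hence
$$0\le\check\ell_e^*(z,\tau)\le\ell_e^*(z,\tau)\le o_e(-z,\tau).\tag{A.1}$$
This gives the price bounds and the limit as $k\to\infty$.

The function $\check\ell_e^*$ is convex in $z$ and nondecreasing in $\tau$. The hypothesis implies $\check D_e\ge D_e\ge0$, so $\check\ell_e(z,\tau)\le\check\ell_e^*(z,\tau)\le\check P_e(\tau)$. The extension is therefore continuous at the edge and lies above the edge tangent, which makes it convex across the edge. □

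**Lemma A.2.** *Under Assumption 2, there are continuous functions $z_e(\tau)\in(0,\bar z_e]$ on a neighborhood of $I$ such that $\ell_e(z,\tau)=\ell_e^*(z,\tau)$ exactly when $z\le z_e(\tau)$. Also $\vartheta_e\ge0$. On $I$, the functions $\gamma_e$ and $S^\pm$ are continuous and positive, and $\Gamma^\pm$ are Lipschitz.*

*Proof.* Since $\theta_e(\tau)>0$, we have $P_e(u)<P_e(\tau)$ for $u<\tau$. Define
$$r(u,\tau)=\frac{D_e(\tau)-D_e(u)}{P_e(\tau)-P_e(u)},\qquad r(\tau,\tau)=\frac{\partial_\tau D_e(\tau)}{\theta_e(\tau)} .$$
This function is continuous, and $r(0,\tau)\ge1/\bar z_e$. The equality $\ell_e=\ell_e^*$ holds exactly when $z\,r(u,\tau)\le1$ for all $u\le\tau$. So $z_e=1/\max_ur(u,\cdot)$, and the case $u=\tau$ gives $\vartheta_e\ge0$.

Assumption 2(iii) and $P_e>0$ give $\gamma_e>0$. Assumption 2(iv) then gives $S^\pm>0$, and dominated convergence gives continuity. Finally, $\ell_e^*$ vanishes for $z\ge\bar z_e$. On $[0,\bar z_e]$ it is uniformly Lipschitz in $\tau$, and $w_e$ is bounded. □

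### A.2 Probability Bounds

Let Assumption 1 hold, and condition on the $Z_i$. For fixed weights, Bernstein's inequality (Boucheron et al. (2013, Theorem 2.10)) gives
$$\mathbb P\{\lambda'\varepsilon>\sqrt{2x}\,\|\lambda\|_\sigma+Cx\|\lambda\|_\infty\}\le\exp(-x),\qquad x>0.\tag{A.2}$$
Also, uniformly in $\lambda$ and $x\ge0$,
$$\mathbb P\{\lambda'\varepsilon>x\|\lambda\|_\sigma+(\log n)\|\lambda\|_\infty\}\le1-\Phi(x)+o(1).\tag{A.3}$$
If $\|\lambda\|_\infty\le\|\lambda\|_\sigma/\sqrt{\log n}$, this follows from the Berry-Esseen theorem. Otherwise Chebyshev's inequality bounds the probability by $1/\log n$.

**Lemma A.3.** *Under Assumption 1, $\inf_{\mathcal Z}\tilde\sigma/\sigma\ge1-o_P(1)$ uniformly over $p\in\mathcal P$. If Assumption 2(i) also holds, then outside the excluded box $\sup|\tilde\sigma/\sigma-1|=o_P(1)$ and $\sup|\tilde p-p|=o_P(\rho_n)$.*

*Proof.* Rescale each pilot cell to the unit square. Apply Chebyshev's inequality and a union bound, using $m^4/n_1\to0$. With probability tending to one, each cell $Q$ has $n_Q\asymp n_1/m^2$ points, and its normalized Gram matrix has eigenvalues bounded away from zero.

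Let $\Pi$ be the residual projection in $Q$. Then
$$n_Q\tilde\sigma^2=\|\Pi p\|^2+2(\Pi p)'\varepsilon+\|\varepsilon\|^2-\|\varepsilon-\Pi\varepsilon\|^2 .$$
Since $0\le p\le b$, the second and third terms have variance $O(n_Q)$. The last has mean $O(1)$. A second union bound gives $\tilde\sigma^2=\sigma^2+\|\Pi p\|^2/n_Q+o_P(1)$, uniformly over cells and over $p$. This proves the first claim.

On the cells that meet the complement of the box, a surface satisfying Assumption 2(i) is within $O(m^{-3})$ of a quadratic. This proves the second claim. Each fitted coefficient is a sum of the $Y_i$ with weights $O(1/n_Q)$. By (A.2) and a union bound,
$$\sup|\tilde p-p|=O_P\big(m^{-3}+m\sqrt{\log n/n_1}\big)=O_P(n^{-5/14}\log n)=o_P(\rho_n).\qquad\square$$

**Lemma A.4.** *Let Assumption 1 hold with Gaussian errors. Let $p_1,\dots,p_J\in\mathcal P$, with $J\to\infty$. Suppose the differences $d_j=p_j-p$ have disjoint supports in $\mathcal Z$, that $\max_j\sup_{\mathcal Z}|d_j|\to0$, and that $n\int_{\mathcal Z}d_j^2/v\le2(1-2\delta)\log J$ for a fixed $\delta\in(0,\frac12)$. Then the total variation distance between $\mathbb P_p$ and $J^{-1}\sum_j\mathbb P_{p_j}$ tends to zero.*

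*Proof.* The sum $s_j^2=\sum_id_j^2(Z_i)/\sigma^2(Z_i)$ has mean $n\int d_j^2/v$, and its terms are uniformly $o(1)$. Bernstein's inequality and a union bound give $\max_js_j^2\le2(1-\delta)\log J$ with probability tending to one.

Given such $Z_i$, the likelihood ratios $L_j$ are independent with mean one, and
$$EL_j^{1+\delta}=\exp\{\delta(1+\delta)s_j^2/2\}\le J^{\delta(1-\delta^2)} .$$
For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) show that $E|\sum\xi_j|^r\le2\sum E|\xi_j|^r$. Hence $E|J^{-1}\sum_jL_j-1|^{1+\delta}\le CJ^{-\delta^3}\to0$. □

### A.3 From Kernels to Hedges

Let Assumptions 1 and 2 hold. Write $\pi_0$ for the penalty with $\sigma$ in place of $\tilde\sigma$. Define the excess cost of a position, and the best penalized excess cost, by
$$\mathcal E(\lambda)=c^\pm(\lambda,\tau)+\lambda'p\mp\Gamma^\pm(\tau),\qquad \Omega^\pm(\tau)=\inf_{\lambda\text{ feasible}}\{\mathcal E(\lambda)+\pi_0(\lambda)\}.$$
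Proposition 1 gives $\mathcal E\ge0$. By Lemma A.3, uniformly over feasible $\lambda$,
$$|\lambda'(\tilde p-p)|+|\pi(\lambda)-\pi_0(\lambda)|\le o_P(1)\,\pi_0(\lambda).\tag{A.4}$$
After subtracting the constant $\pm\Gamma^\pm(\tau)$, the objective in (3.1) is therefore $(1+o_P(1))(\mathcal E+\pi_0)$. It follows that, uniformly in $\tau\in I$,
$$\mathcal E(\hat\lambda)+\pi_0(\hat\lambda)\le(1+o_P(1))\,\Omega^\pm(\tau).\tag{A.5}$$

A *kernel* is a Borel function $\Lambda$ on $\mathcal Z$ with $\|\Lambda\|_\infty\le n$ that vanishes within $n^{-1/3}$ of the excluded box and of the lines $\tau=0$ and $\tau=T$. Define $\mathcal E(\Lambda)$ like $\mathcal E(\lambda)$, with integrals against $\Lambda$ replacing sums against $\lambda$, including in (2.2).

**Lemma A.5.** *With probability tending to one, for all $\tau\in I$ and all kernels,*
$$\Omega^\pm(\tau)\le\mathcal E(\Lambda)+(1+o(1))\frac{t}{\sqrt n}\Big(\int\Lambda^2v\Big)^{1/2}+C\Big(\rho_n\|\Lambda\|_1+\frac{(\log n)^2\|\Lambda\|_\infty+1}{n}\Big).$$

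*Proof.* Divide each side of $\mathcal Z$ into $\lceil n^{2/5}\rceil$ equal parts. By Bernstein's inequality, with probability tending to one, every resulting cell $Q$ holds $(1+o(1))\,n\int_Qg$ non-pilot quotes, uniformly in $Q$.

Write $\Lambda_+$ and $\Lambda_-$ for the positive and negative parts of $\Lambda$. Spread $\int_Q\Lambda_+$ equally over the quotes in the next later cell of the same strike column. Spread $-\int_Q\Lambda_-$ equally over those in the next earlier cell. Call the resulting position $\lambda$.

Every $\check p\in\mathcal P$ is nondecreasing in $\tau$ and 1-Lipschitz in $k$, so $\lambda'\check p\ge\int\Lambda\check p-Cn^{-2/5}\|\Lambda\|_1$. The true surface is Lipschitz on the cells used, so $\lambda'p\le\int\Lambda p+Cn^{-2/5}\|\Lambda\|_1$. Thus $\mathcal E(\lambda)\le\mathcal E(\Lambda)+C\rho_n\|\Lambda\|_1$.

Also $\|\lambda\|_1\le\|\Lambda\|_1$ and $\|\lambda\|_\infty\le C\|\Lambda\|_\infty/n$, so $\lambda$ is feasible for large $n$. The net weight on a cell is a difference of two nonnegative numbers, and its square is at most the sum of their squares. Since $(\int_Q\Lambda_\pm)^2\le|Q|\int_Q\Lambda_\pm^2$, uniform continuity of $\sigma$ and $g$ gives $\|\lambda\|_\sigma^2\le(1+o(1))n^{-1}\int\Lambda^2v$. □

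## B Derivation of Main Results

### B.1 Identification and Coverage

**Proof of Proposition 1.** The functions $P_e$ and $D_e$ depend only on prices in $\mathcal Z$. Inequality (A.1) shows that $\Gamma^-$ is a lower bound, and Lemma A.1 with $\check p=p$ attains it.

Monotonicity of $o_e/\chi_e$ gives $o_e(-z,\tau)\le P_e(\tau)\chi_e(-z)$, so $\Gamma^+$ is an upper bound. To approach it, replace $p$ by $kP_a(\tau)/a$ on $[0,a]$, and replace $o_b(-z,\tau)$ by $\max\{o_b(-z,\tau),P_b(\tau)(1-z/R)\}$ for $z>0$. Each new piece is convex, nondecreasing in $\tau$, at least as large as the old piece, and equal to it at the edge. The price bounds and the limit at infinity are preserved, so the new surface lies in $\mathcal P$. Let $R\to\infty$ and use monotone convergence. □

**Proof of Proposition 2.** Fix a sign, and condition on the $Z_i$ and the pilot sample. The positions $\lambda_l$ are then fixed. So is an index $l^*$ that maximizes $\lambda_l'(p-\tilde p)/\pi(\lambda_l)$.

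By Chebyshev's inequality, $\lambda_{l^*}'\varepsilon\ge-\sqrt{2/\alpha}\,\bar\sigma\|\lambda_{l^*}\|_2$ with probability at least $1-\alpha/2$. On this event, for every $l$,
$$\hat\xi\ge\frac{\lambda_{l^*}'(p-\tilde p)}{\pi(\lambda_{l^*})}\ge\frac{\lambda_l'(p-\tilde p)}{\pi(\lambda_l)} .$$
Hence $\hat B^\pm(u_l)\ge c^\pm(\lambda_l,u_l)+\lambda_l'p\ge\pm\Gamma^\pm(u_l)$. Both $\Gamma^-$ and $\Gamma^+$ are nondecreasing, so the bounds extend between grid points. A union bound over the two signs completes the proof. □

### B.2 Optimal Hedges

Let $\psi(x)=12(3x-1)(1-x)1\{0\le x\le1\}$ and $\psi_h(y)=h^{-2}\psi(y/h)$. Direct integration gives
$$\int\psi=0,\qquad\int x\psi=1,\qquad\int x^2\psi=\tfrac45,\qquad\int\psi^2=\tfrac{96}5 .$$
For any surface in $\mathcal P$, the function $o_e(y,u)-yD_e(u)$ is nondecreasing on $y\ge0$. Since $\psi$ has mean zero and changes sign once, from negative to positive,
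$$D_e(u)\le\int\psi_h(y)\,o_e(y,u)\,dy .\tag{B.1}$$
At the true surface the right side equals $D_e(u)+\frac25f_e(u)h+O(h^2)$.

Define the scales
$$\eta_-=\Big(\frac{64\,t^2}{5625\,nS^-}\Big)^{1/6},\qquad\eta_+=\Big(\frac{12\,t^2}{nS^+}\Big)^{1/4}.$$
Then $\Delta^-=6\eta_-S^-$ and $\Delta^+=\eta_+S^+$.

**Lemma B.1.** *Under Assumptions 1 and 2, $\Omega^\pm(\tau)\le(1+o_P(1))\Delta^\pm(\tau,t)$ uniformly on $I$.*

*Proof.* I build a kernel as a sum of pieces. Each piece, with a known amount of cash, bounds one part of the portfolio for every surface in $\mathcal P$. Then $\mathcal E(\Lambda)$ is at most the sum of their excess costs at $p$, and the norms in Lemma A.5 obey the triangle inequality. Calls differ from puts by cash. All estimates below are uniform on $I$, by Lemma A.2.

*Step 1: quoted strikes.* Let $h=(t^2/n)^{1/3}$. Bound $\Gamma^{\rm in}(\tau)$ from above by its average over $[\tau,\tau+h]$, and from below by its average over $[\tau-h,\tau]$. The excess cost is $O(h)$. Also $\|\Lambda\|_1=O(1)$, while $\|\Lambda\|_\infty$ and $\int\Lambda^2v$ are $O(1/h)$. The total contribution is $O(h)=o(\Delta^\pm)$.

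*Step 2: missing strikes, upper limit.* Write $\eta=\eta_+$, $\kappa_e=\gamma_e\theta_ev_e$ and $H_e=\eta(W_e\kappa_e)^{1/3}$. On $y,s\ge0$, consider the probability density
$$K_e(y,s)=6\gamma_e\theta_eH_e^{-3}(H_e-\gamma_ey-\theta_es)^+ .$$
It satisfies $\iint(\gamma_ey+\theta_es)K_e=H_e/2$ and $\iint K_e^2=3\gamma_e\theta_e/H_e^2$. For every surface,
$$W_eP_e(\tau)\le W_e\iint K_e(y,s)\,\frac{o_e(y,\tau+s)}{\chi_e(y)}\,dy\,ds .$$
The excess cost over both edges is $\sum_eW_eH_e/2+O(\eta^2)=\eta S^+/2+O(\eta^2)$. Moreover,
$$\int\Lambda^2v=(1+o(1))\sum_e\frac{3W_e^2\kappa_e}{H_e^2}=(1+o(1))\frac{3S^+}{\eta^2}.$$
Since $t^2/n=\eta^4S^+/12$, the noise term is $(1+o(1))\eta S^+/2$. The remaining terms are $o(\eta)$, because $\|\Lambda\|_1=O(1)$ and $\|\Lambda\|_\infty=O(\sqrt n)$. The total is $(1+o(1))\Delta^+$.

*Step 3: assigning missing strikes to maturities.* Turn to the lower limit. Write $\eta=\eta_-$, fix $\delta>0$, and suppress the edge index. Constants in $O(\cdot)$ may depend on $\delta$, but $C$ does not.

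On $(0,\bar z]$, let $\nu(dz)=z\,w_e(z)\,dz$. With $v$, $f$ and $\Theta$ evaluated at $\tau$, put
$$G(z)=[vf^3(\Theta(z)+\delta)]^{1/5},\qquad h(z)=\frac{15\eta G(z)}{2f},\qquad q(z)=\frac{\eta G(z)}{\Theta(z)+\delta},\qquad s(z)=\int_0^zq\,d\nu .$$
Both $h$ and $q$ lie between positive multiples of $\eta$. They satisfy
$$\Theta q\le\eta G,\qquad\tfrac25fh=3\eta G,\qquad\frac{96\,v}{5\,qh^3}=\Big(\frac{16}{75}\Big)^2\frac{G}{\eta^4},\qquad\sum_e\int G\,d\nu\le S^-+C\delta^{1/5}.\tag{B.2}$$

Let $\tau^*(z)$ be the largest maximizer of $\ell(z,\cdot)$ on $[0,\tau]$. It is nonincreasing in $z$. Indeed, $\ell/z=P/z-D$ with $P$ nondecreasing, so a later maturity that is weakly better at one value of $z$ is weakly better at every smaller value.

Assign the strike $z$ to the maturity
$$u(z)=\tau^*(z)-s(z).$$
For $z<z'$ we have $u(z)-u(z')\ge s(z')-s(z)$. The image of the measure $q\,d\nu$ under $u$ is therefore dominated by Lebesgue measure. That is, for Borel $\varphi\ge0$,
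$$\int\varphi(u(z))\,q(z)\,\nu(dz)\le\int_{\mathbb R}\varphi(u)\,du .\tag{B.3}$$

*Step 4: the hedge and its cost.* If $z>\bar z$, use the bound $o(-z,\tau)\ge0$, which costs nothing. Use the same bound if $\tau^*(z)<s(\bar z)+\eta$. In that case $\tau^*(z)=O(\eta)$ is either zero or a critical point of $\ell(z,\cdot)$. Since $\ell(z,0)=0$, the cost $\ell^*(z,\tau)$ is $O(\eta^2)$.

For the other values of $z$, let $h_0=n^{-1/5}$. By (A.1), (B.1) and the Lipschitz property in the strike, every surface satisfies
$$o(-z,\tau)\ge\frac1{h_0^2}\int_{u(z)-h_0}^{u(z)}\!\int_0^{h_0}o\,dy\,du-h_0-z\int\psi_{h(z)}(y)\,o(y,u(z))\,dy .\tag{B.4}$$
Here $u(z)-h_0\ge\eta/2$ for large $n$, so the support condition for kernels holds. The hedge is the integral of (B.4) against $w_e(z)\,dz$.

If $z\le z_e$, then $\tau^*(z)=\tau$. Otherwise $\tau^*(z)$ is an interior critical point. In both cases $\ell^*(z,\tau)-\ell(z,u(z))=\vartheta(z)s(z)+O(\eta^2)$. At the true surface, the right side of (B.4) therefore falls short of $\ell^*(z,\tau)$ by
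$$\vartheta(z)s(z)+\tfrac25\,z\,f(u(z))\,h(z)+o(\eta).$$
Fubini's theorem gives $\int w_e\vartheta s\,dz=\int\Theta q\,d\nu$. For $z\le z_e$ we have $f(u(z))=f(\tau)+o(1)$. For $z>z_e$, the value $f(u(z))$ is bounded and $G\le C\delta^{1/5}$. By (B.2), the excess cost over both edges is at most $\eta\,(4S^-+C\delta^{1/5}+o(1))$.

*Step 5: its noise.* The first term of (B.4) produces a kernel with $\|\Lambda\|_1=O(1)$ and $\|\Lambda\|_\infty=O(n^{2/5})$. Its norms contribute $O(tn^{-3/10})=o(\eta)$.

Up to sign, the last term produces the functional
$$\varphi\mapsto\iint\psi_{h(z)}(y)\,\varphi(y,u(z))\,dy\,\nu(dz).$$
By (B.3), this is integration against a function $\Lambda$ with $\|\Lambda\|_\infty=O(\eta^{-3})$ and $\|\Lambda\|_1=O(\eta^{-1})$. These norms contribute $o(\eta)$, because $\rho_n=o(\eta^2)$. The Cauchy-Schwarz inequality and (B.3) bound the square of the functional by
$$\Big(\iint\frac{\psi_{h(z)}(y)^2\,v(y,u(z))}{q(z)}\,dy\,\nu(dz)\Big)\int\frac{\varphi^2}{v},$$
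where $v$ is written in edge coordinates. Taking $\varphi=\Lambda v$ shows that $\int\Lambda^2v$ is at most the first factor.

Split the integral at $z_e$ as in Step 4 and use (B.2). The two edges have disjoint supports, so together they give
$$\int\Lambda^2v\le\Big(\frac{16}{75}\Big)^2\eta^{-4}\,(S^-+C\delta^{1/5}+o(1)).$$
Since $t/\sqrt n=\frac{75}8\eta^3\sqrt{S^-}$, the noise term is at most $\eta\,(2S^-+C\delta^{1/5}+o(1))$. Adding Step 4 gives $\eta\,(6S^-+C\delta^{1/5}+o(1))$, and $\delta$ is arbitrary. □

### B.3 Least Favorable Surfaces

**Lemma B.2.** *Let Assumptions 1 and 2 hold, and fix $\tau^\circ\in I$ and $\delta\in(0,1)$. There are $\delta_1>0$ and a neighborhood $V$ of $\tau^\circ$ such that, for large $n$, every $\tau\in V\cap I$ has a surface $\check p\in\mathcal P$ with*
$$n\int_{\mathcal Z}\frac{(\check p-p)^2}{v}\le(1-\delta_1)t^2,\qquad\pm[\Gamma_{\check p}(\tau)-\Gamma^\pm(\tau)]>(1-\delta)\Delta^\pm(\tau,t).$$
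*On $\mathcal Z$, the difference $\check p-p$ is uniformly $o(1)$ and vanishes at maturities farther than $C\eta_\pm$ from $\tau$.*

*Proof.* **Upper limit.** Take $\delta_1=\delta/2$ and $d_e=(1-\delta_1)H_e$, with $H_e$ as in Step 2 above. Leave $p$ unchanged at maturities below $\tau$. For $u\ge\tau$, put
$$p_1(k,u)=\max\Big\{p(k,u),\ [P_a(\tau)+d_a]\frac ka,\ k-1+[P_b(\tau)+d_b]\Big(1+\frac{b-k}{n}\Big)\Big\}.$$
This function is convex in $k$ and nondecreasing in $u$. Since $P_a<a$ and $P_b<1$, it belongs to $\mathcal P$ for large $n$.

The function $o_e/\chi_e$ is monotone in both arguments, with positive derivatives $\gamma_e$ and $\theta_e$ at $(0,\tau)$. On $\mathcal Z$, the difference $p_1-p$ is therefore supported within $O(\eta_+)$ of the two points $(e,\tau)$. At maturity $\tau+s$ it equals $(d_e-\gamma_ey-\theta_es)^++O(\eta_+^2)$ there. Hence
$$n\int_{\mathcal Z}\frac{(p_1-p)^2}{v}=(1+o(1))\,n\sum_e\frac{d_e^4}{12\kappa_e}=(1+o(1))(1-\delta_1)^4t^2 .$$
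The upper end of the identified range rises by at least $\sum_eW_ed_e=(1-\delta_1)\Delta^+$. Proposition 1 supplies a surface $\check p$ that equals $p_1$ on $\mathcal Z$ and whose portfolio value is arbitrarily close to that new end.

**Lower limit.** The surface will have steeper edge tangents at maturities just before $\tau$. Evaluate $f$, $v$, $\vartheta$, $z_e$, $S^-$ and $\eta=\eta_-$ at $\tau^\circ$.

*Step 1: a profile for the slopes.* Let $A=[\delta_1,z_e-\delta_1]$ and $w^\circ=w_e1_A$. Define
$$\Theta^\circ(z)=\int_z^\infty w^\circ\vartheta,\qquad G^\circ=(vf^3\Theta^\circ)^{1/5},\qquad S^\circ=\sum_e\int z\,w^\circ G^\circ dz .$$
Then $S^\circ\uparrow S^-$ as $\delta_1\downarrow0$. On $A$, the ratio $\vartheta(z)/z=\theta/z-\partial_\tau D$ is decreasing and is bounded away from zero and infinity.

For $z\in A$, set
$$x(z)=\int_{\delta_1}^z\frac{\zeta}{\vartheta(\zeta)}\,d\big(-5G^\circ(\zeta)\big).$$
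The function $G^\circ$ is absolutely continuous, and differentiation gives $\Theta^\circ dx=z\,w^\circ G^\circ dz$. Let $\bar x=x(z_e-\delta_1)$, which is finite.

Define $M(x(z))=5G^\circ(z)$ on $[0,\bar x]$, and $M=0$ beyond $\bar x$. Extend $M$ linearly to zero on $[-\delta_2,0]$, and by zero below $-\delta_2$. Then $M$ is nonnegative, Lipschitz and compactly supported.

For $z,z'\in A$,
$$\frac{\vartheta(z)}{z}\,[x(z')-x(z)]+M(x(z'))-M(x(z))=\int_z^{z'}\Big[\frac{\vartheta(z)}z-\frac{\vartheta(\zeta)}\zeta\Big]dx(\zeta)\ge0 .$$
So $x(z)$ minimizes $\vartheta(z)x+zM(x)$ over $[0,\bar x]$, and hence over all $x\ge0$. Fubini's theorem gives $\int w^\circ\vartheta\,x(z)\,dz=\int\Theta^\circ dx$. Therefore
$$\sum_e\int w^\circ(z)\min_{x\ge0}\{\vartheta(z)x+zM(x)\}\,dz=6S^\circ,\qquad\sum_e\int\frac{M^5}{vf^3}\,dx=3125\,S^\circ+O(\delta_2).\tag{B.5}$$

*Step 2: the surface.* At maturity $\tau-\eta x$, add to $o_e(y,\cdot)$ the function
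$$d(y)=(1-\delta_1)\frac{fh^2}{72}\,\psi(y/h),\qquad h=\frac{3\eta M(x)}{2f},$$
with $d=0$ when $h=0$.

Its second derivative is $-(1-\delta_1)f$ on $(0,h)$, and it has a convex kink at $h$. Convexity is thus preserved when $V$ is small and $n$ is large. The function is $O(\eta^2)$, and it is Lipschitz in maturity with constant $O(\eta)$. Since $\theta_e>0$ and the price bounds are strict near $(e,\tau^\circ)$, calendar monotonicity and those bounds are also preserved.

Finally, $d(0)\le0$ and $d'(0)=(1-\delta_1)\eta M(x)\ge0$, so $\check\ell\le\ell$. Lemma A.1 extends the perturbed prices to a surface $\check p\in\mathcal P$.

*Step 3: its distance from $p$.* We have
$$\int d^2dy=(1-\delta_1)^2\frac{f^2h^5}{270}=(1-\delta_1)^2\,\frac{9\,\eta^5M^5}{320f^3}.$$
With $v$ held at its edge values at $\tau^\circ$, (B.5) gives
$$n\int\frac{d^2}{v}=(1-\delta_1)^2\,\frac{5625}{64}\,n\eta^6\,(S^\circ+O(\delta_2))\le(1-\delta_1)^2(1+O(\delta_2))\,t^2 .$$
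For small $\delta_2$ and $V$, continuity of $v$ gives the bound $(1-\delta_1)t^2$.

*Step 4: its portfolio value.* Shrink $V$ so that, at all maturities in a slightly larger neighborhood and for all $z\in A$, we have $\ell=\ell^*$ and $\partial_\tau\ell\ge(1-\delta_1)\vartheta(z)$. Lemma A.2 permits this. For $0\le x\le\bar x$,
$$\ell^*(z,\tau)-\check\ell(z,\tau-\eta x)\ge(1-\delta_1)\,\eta\,[\vartheta(z)x+zM(x)] .$$
Tangents at maturities up to $\tau-\eta\bar x$ are unchanged, and the largest of them is the one at $\tau-\eta\bar x$. So on $A$, the difference $\ell^*(z,\tau)-\check\ell^*(z,\tau)$ is at least the minimum of the right side over $x\ge0$. Outside $A$ it is nonnegative.

The value of the quoted strikes changes by $O(\eta^3)$. By (B.5),
$$\Gamma^-(\tau)-\Gamma_{\check p}(\tau)\ge6(1-\delta_1)\,\eta S^\circ-O(\eta^3).$$
This exceeds $(1-\delta)\Delta^-(\tau,t)$ once $\delta_1$ and then $V$ are small enough. □

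**Proof of Remark 4.1.** Let $h=n^{-1/7}$ and add $\delta h^2\psi(y/h)\,(1-|u-\tau|/h^2)^+$ to $o_e(y,u)$. Its curvature on $(0,h)$ and its maturity derivative are $O(\delta)$. For small $\delta$, the checks in Step 2 above give a surface in $\mathcal P$. The slope $D_e(\tau)$ rises by $48\delta h$, while the Kullback-Leibler divergence is $O(n\delta^2h^7)=O(\delta^2)$. By Pinsker's inequality, a valid bound is at least $D_e(\tau)+48\delta h$ with $\mathbb P_p$-probability at least $1-\alpha-O(\delta)-o(1)$. □

### B.4 Asymptotic Theory

**Proof of Proposition 3.** Condition on the $Z_i$ and the pilot sample, so that $\hat\lambda$ is fixed.

(i) By (2.2), noncoverage implies
$$-\hat\lambda'\varepsilon>\Phi^{-1}(1-\alpha)\|\hat\lambda\|_{\tilde\sigma}+(\log n)\|\hat\lambda\|_\infty .$$
The first claim of Lemma A.3 and (A.3) bound the probability of this event by $\alpha+o(1)$, uniformly over $\mathcal P$.

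(ii) By (A.3), with probability at least $\beta-o(1)$ we have $\hat\lambda'\varepsilon\le\Phi^{-1}(\beta)\|\hat\lambda\|_\sigma+(\log n)\|\hat\lambda\|_\infty$. On this event Lemma A.3 shows that the margin is at most $\mathcal E(\hat\lambda)+(1+o_P(1))\pi_0(\hat\lambda)$. Apply (A.5) and Lemma B.1.

(iii) Take $\check p$ from Lemma B.2 with $\tau^\circ=\tau$. Let $F=\{B\ge\pm\Gamma_{\check p}(\tau)\}$, so that $\mathbb P_{\check p}(F)\ge1-\alpha-o(1)$. Put $t_1=t\sqrt{1-\delta_1/2}$. By Chebyshev's inequality, $\sum_i(\check p-p)^2(Z_i)/\sigma^2(Z_i)\le t_1^2$ with probability tending to one.

Given such $Z_i$, the Neyman-Pearson lemma yields
$$\mathbb P_p(F\mid Z)\ge\Phi\big(\Phi^{-1}(\mathbb P_{\check p}(F\mid Z))-t_1\big).$$
The map $x\mapsto\Phi(\Phi^{-1}(x)-t_1)$ is increasing and convex. Jensen's inequality gives
$$\liminf_n\mathbb P_p(F)\ge\Phi\big(\Phi^{-1}(1-\alpha)-t_1\big)>1-\beta .$$
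On $F$ the margin exceeds $(1-\delta)\Delta^\pm(\tau,t)$. □

**Proof of Proposition 4.** (i) Condition as before, and apply (A.2) with $x=\log(N+1)+\sqrt{\log(N+1)}$. With probability tending to one, for every $l$,
$$\lambda_l'\varepsilon\le(1+o(1))\,t_N\|\lambda_l\|_\sigma+C(\log n)\|\lambda_l\|_\infty .$$
Also $\bar\sigma\|\lambda_l\|_2=o(t_N)\|\lambda_l\|_\sigma$. Together with (A.4), these bounds give $\hat\xi\le1+o_P(1)$. By (A.4), (A.5) and Lemma B.1, uniformly in $l$,
$$\hat B^\pm(u_l)\mp\Gamma^\pm(u_l)\le\mathcal E(\lambda_l)+(1+o_P(1))\pi_0(\lambda_l)\le(1+o_P(1))\Delta_n^\pm(u_l).$$
Between grid points, $\Gamma^\pm$ changes by $O(1/N)=o(\Delta_n^\pm)$ and $\Delta_n^\pm$ changes by a factor $1+o(1)$, by Lemma A.2. This proves (i).

(ii) Choose $\tau^\circ$ in the interior of $I_0$, and apply Lemma B.2 with $t=t_N$. Place maturities $\tau^{(1)},\dots,\tau^{(J)}$ in $V\cap I_0$, spaced by a large multiple of $\eta_\pm$, with $J\asymp1/\eta_\pm$. The corresponding surfaces $p_j$ differ from $p$ on disjoint parts of $\mathcal Z$. Since $2\log J=(1+o(1))t_N^2$, Lemma A.4 applies.

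Let $F$ be the event that $B(\tau^{(j)})\ge\pm\Gamma_{p_j}(\tau^{(j)})$ for some $j$. The coverage hypothesis gives $\min_j\mathbb P_{p_j}(F)\ge1-\alpha-o(1)$. The same bound then holds for the mixture and, by Lemma A.4, for $\mathbb P_p$. On $F$, the margin at some $\tau^{(j)}\in I_0$ exceeds $(1-\delta)\Delta_n^\pm(\tau^{(j)})$. □
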